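# A Short Proof of the Optimality of Adaptive Reduced Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Wu, Wong, Liu, Li and Kanade says that adaptive reduced rank regression, given a constant factor more samples, matches an oracle thresholding algorithm on every instance up to a small additive error. Their argument couples the two algorithms and compares their singular subspaces. We give a short proof that does neither. A single rank-penalized approximation error is an upper bound for hard thresholding and, at a higher noise level, a lower bound for every truncated SVD. Both bounds are deterministic and have leading constant one. The proof improves the error term $\epsilon/\delta^3$ to $\epsilon/\delta^{3/2}$, and it lets the oracle choose its rank after seeing the truth.

## 1 Introduction

Consider forecasting $y\in\mathbb R^{d_2}$ from $x\in\mathbb R^{d_1}$ in the model $y=Mx+\xi$, where $d_1$ may far exceed the sample size. Adaptive reduced rank regression (ARRR), due to Wu et al. [1], whitens the leading principal components of the features and then hard-thresholds the singular values of the regression matrix. Theorem 4.10 of [1] compares it, for each $M$, with a benchmark that knows the feature covariance and uses the best threshold. This paper gives a simpler proof of that theorem.

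**Existing analyses of ARRR.** We know of two.

*(i) Coupling with the benchmark.* The analysis in [1] aligns empirical and population coordinates through the Davis–Kahan theorem and two lemmas on unitary factors. It then couples the noise seen by the two algorithms, sorts the benchmark's singular vectors into good and bad ones, and argues that the good ones lie in the subspace ARRR retains.

*(ii) Bounding the squared error.* The conference version [2] keeps the alignment argument. It replaces the benchmark comparison by an upper bound on the squared error and a local minimax lower bound.

**Current landscape.** Oracle inequalities for hard thresholding were proved by Bunea, She and Wegkamp [3], Klopp [4], and Zheng, Jedra and Proutière [5]. Their squared-error bounds multiply the approximation error by a constant above one. This is too weak here, because that error can be nearly the whole cost of both algorithms. Koltchinskii, Lounici and Tsybakov [6] obtain constant one for soft thresholding. The lower bounds in [2, 5] concern a family of signals rather than one signal, and the exact comparisons of thresholds in [7] are asymptotic with fixed signal rank.

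**Research questions and contributions.**

**Q1. Can the two algorithms be compared without a coupling?** Yes. We place one quantity $R$ between their errors (Lemmas 4.3 and 4.4). Extra samples serve to push ARRR's threshold below the benchmark's noise level, an idea that comes from [1].

**Q2. How much perturbation theory is needed?** Weyl's inequalities and one entrywise identity suffice. Once the whitening map is written as a symmetric matrix, there are no unitary factors to align (Proposition 4.1).

**Q3. Does the shorter proof lose anything?** It gives a smaller error term against a stronger benchmark (Theorem 4.5). It also sharpens the upper bound of [2] (Corollary 4.6). No lemma of [1] or [2] is used.

## 2 Preliminary

**The model.** Samples are independent, with $x\sim\mathcal N(0,C^*)$ and independent noise $\xi\sim\mathcal N(0,\sigma^2I)$. The rows of $X$, $Y$ and $E$ hold the features, responses and noise.

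**Assumptions.** We normalize $\operatorname{tr}C^*=1$ and assume that the eigenvalues of $C^*$ satisfy $\lambda_i^*\le c\,i^{-\rho}$, with $\rho\ge2$. Implied constants depend at most on $c$ and $\rho$.

**Notation.** We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $s_i(A)$ for the singular values, and $[A]_j$ for the SVD truncated to $j$ terms. The matrix $H_\tau(A)$ keeps the terms with $s_i(A)\ge\tau$. Spectra are in decreasing order and padded with zeros. The letter $z$ denotes a standard Gaussian vector.

Let $v_i^*$ be the eigenvectors of $C^*$, and let $P_k$ project onto the first $k$ of them. Put
$$\Sigma=(C^*)^{1/2},\qquad N=M\Sigma,\qquad N_+=NP_k,\qquad N_-=N-N_+ .$$
Define
$$\Phi(A,t)=\mathbb E_z\sqrt{\|Az\|^2+t},\qquad \phi(A)=\Phi(A,0).$$
The function $\Phi$ depends on $A$ only through its nonzero singular values, and it is nondecreasing in each of them and in $t$. In $A$ it is convex and $1$-Lipschitz for the Frobenius norm. Also $\phi$ is a norm, $\phi(AJ)\le\phi(A)\|J\|$, and $\mathbb E\|Mx\|=\phi(N)$.

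## 3 The original algorithm and its benchmark

**The algorithm.** Given $m$ samples and a parameter $\delta$, ARRR takes two steps.

1. Let $C=X^\top X/m$ have eigenpairs $(\lambda_i,v_i)$. Let $k$, called $k_1$ in [1], be the last index with $\lambda_k-\lambda_{k+1}\ge\delta$, or $0$ if there is none. Set $\hat\Pi=\sum_{i\le k}\lambda_i^{-1/2}v_iv_i^\top$.
2. With $\tau=4\sigma(\sqrt k+\sqrt{d_2})/\sqrt m$, set $\hat N=H_\tau(Y^\top X\hat\Pi/m)$. Output $\hat M=\hat N\hat\Pi$.

Wu et al. write the whitening map as a $k\times d_1$ matrix. The two forms differ by an isometry and give the same $\hat M$. The cost is the unsquared error
$$\mathrm{Cost}(m)=\mathbb E\|\hat Mx-Mx\|=\mathbb E\,\phi\big((\hat M-M)\Sigma\big).$$

**The benchmark.** A rank-$k$ oracle benchmark knows $C^*$ and $N_-$. In the coordinates $v_1^*,\dots,v_k^*$, its $n$ samples therefore take the form $Y_+=Z_+N_+^\top+E$, where $Z_+$ is an $n\times k$ standard Gaussian matrix. It estimates $N_+$ by hard-thresholding $\tilde N=Y_+^\top Z_+/n$. Whatever threshold it uses, its cost is at least
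$$\mathrm{OPT}_k(n)=\mathbb E\,\min_{j\ge0}\ \phi\big([\tilde N]_j-N_+\big).$$

**The statement to be proved.** Theorem 4.10 of [1] takes $d_2<n/\log^2n$, $\epsilon=\omega(\log n/\sqrt n)$ and $\delta^3=\omega(\epsilon)$. It asserts that, for some constant $c_0$, the cost of ARRR on $c_0n$ samples exceeds that of the best rank-$k$ benchmark on $n$ samples by at most $f\,\mathbb E\|Mx\|$. Here $f$ is the sum of $O(\epsilon/\delta^3)$, a sampling term in $k/n$, and a power of $\delta$ that accounts for the discarded signal $\phi(N_-)$.

This reading follows the proof in [1, App. E.2]. Definition 4.9 there prints the slack on the other side of the inequality. In the copy of [1] available to us, the assumptions A1–A4 and the pseudocode are missing, and the formula for $f$ is corrupted. We have therefore taken the model and the rule for $k$ from [2]. Our main bound assumes nothing about $M$ and keeps $\phi(N_-)$ explicit, so any assumption controlling that term can be substituted.

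## 4 Analysis of Adaptive Reduced Rank Regression

Throughout, $m\ge n\ge2$ and
$$\epsilon\ge\frac{50\log n}{\sqrt n},\qquad 0<\delta\le1,\qquad \eta:=\frac{3\epsilon}{\delta^{3/2}}\le1. \tag{1}$$
For $\delta\le1$ and large $n$, the hypotheses of [1] imply (1).

### 4.1 Precision matrix estimation

Let $\bar N=MC\hat\Pi$. Given $X$, this is the mean of the matrix that ARRR thresholds.

**Proposition 4.1.** *There is an event $\mathcal G$, determined by $X$ and of probability at least $1-2n^{-10}$, on which:*

*(i) Whitening is accurate: $\|\hat\Pi\Sigma-P_k\|\le\eta$ and $\|\bar N-N_+\|_F\le2\eta\|N\|_F$.*

*(ii) The rank and the tail are small: $k\le2/\delta$ and $\sum_{i>k}\lambda_i^*=O\big(\delta^{\frac{\rho-1}{\rho+1}}\big)$.*

**Analysis outline.** The map $\hat\Pi$ is a function of $C$, and the gap makes that function Lipschitz on the spectra of $C$ and $C^*$. The tail bound is the "gap implies tail" observation of [1], which we obtain by summing the gaps after $k$. See App. B.

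### 4.2 The orthogonal reduced rank problem

We now estimate a fixed matrix $A$ from $A+W$. Define
$$R(A)=\min_L\ \Phi\big(A-L,\ 2\tau^2\operatorname{rank}L\big).$$
By Weyl's inequality, the minimum is attained at a truncation of $A$, so $R$ depends only on the nonzero singular values. It is $1$-Lipschitz for the Frobenius norm. Taking $L=0$ and $L=A$ gives
$$R(A)\le\min\big\{\phi(A),\ \tau\sqrt{2\operatorname{rank}A}\big\}.\tag{2}$$
The three lemmas below are proved in App. C.

**Step 1. A substitute for Pythagoras.** This step is needed because the cost is unsquared.

**Lemma 4.2.** *For any block matrix $D=\begin{pmatrix}D_{11}&D_{12}\\D_{21}&D_{22}\end{pmatrix}$ and any $t\ge0$,*
$$\Phi\big(D_{22},\,t+\tfrac12\|D_{11}\|_F^2\big)\le\Phi(D,t)\le\Phi\big(D_{22},\,t+\|D\|_F^2-\|D_{22}\|_F^2\big).$$

In the singular bases of $D$, this reads
$$\Phi\big(D-[D]_j,\,t+\tfrac12\|[D]_j\|_F^2\big)\le\Phi(D,t)\le\Phi\big(D-[D]_j,\,t+\|[D]_j\|_F^2\big).\tag{3}$$
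In particular, $\|D\|_F/\sqrt2\le\phi(D)\le\|D\|_F$.

**Step 2. Upper bound under small noise.**

**Lemma 4.3.** *Let $\|W\|\le\tau/3$ and $D=H_\tau(A+W)-A$. Then $\phi(D)\le R(A)$. Moreover, $\|D\|_F^2\le\|A-L\|_F^2+2\tau^2\operatorname{rank}L$ for every $L$.*

**Step 3. Lower bound under large noise.**

**Lemma 4.4.** *Let $q_1,q_2,\dots$ be an orthonormal basis of right singular vectors of $A$. Suppose that $\|Wq_i\|\ge\alpha>0$ for all $i$, that $\|W\|\le\beta$, and that $\alpha^4\ge384\,\beta^2\tau^2$. Then $\phi([A+W]_j-A)\ge R(A)$ for every $j$.*

### 4.3 Optimality of Adaptive Reduced Rank Regression

**Theorem 4.5.** *Assume (1) and $d_2\le n$. Run ARRR on $m=c_0n$ samples, where $c_0=2\cdot10^8$. Put $\gamma=\sigma e^{-d_2/40}/\sqrt n$.*

*(i) For every $M$ and every $\sigma>0$, on the event $\mathcal G$,*
$$\mathbb E\big[\|\hat Mx-Mx\|\ \big|\ X\big]\le\mathrm{OPT}_k(n)+O\Big(\frac{\epsilon}{\delta^{3/2}}\Big)\mathbb E\|Mx\|+\phi(N_-)+O(\gamma).$$

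*(ii) Let $\kappa\ge1$ satisfy $\max\{\|M\|,\ \sigma e^{-d_2/40}\}\le\kappa\,\mathbb E\|Mx\|$. Then*
$$\mathrm{Cost}(c_0n)\le\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathrm{OPT}_k(n)\big]+f\,\mathbb E\|Mx\|,\qquad f=O(\kappa)\Big(\frac{\epsilon}{\delta^{3/2}}+\delta^{\frac{\rho-1}{2(\rho+1)}}\Big).$$

Part (ii) is the theorem of [1], with the benchmark's cost averaged over the random rank $k$. The proof is in App. D. Two remarks explain its terms.

*The role of $\kappa$ and $\gamma$.* Every fixed instance with nonzero signal has a finite $\kappa$. One has $\kappa=O(1)$ uniformly when $\|M\|=O(1)$, $\mathbb E\|Mx\|=\Omega(1)$ and $\sigma=O(e^{d_2/40})$. The term $\gamma$ pays for rare noise events, which [1] sets aside. A bound in expectation needs some such term, since at $M=0$ the benchmark has cost zero and ARRR does not. App. D also gives a high-probability form with no dependence on $\sigma$ in the remainder.

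*The power of $\delta$.* Under these assumptions, the exponent $\frac{\rho-1}{2(\rho+1)}$ cannot be increased for the unsquared cost (App. D.3).

The same lemmas cover the setting of the conference version.

**Corollary 4.6.** *Assume (1), $\delta^3\ge3\epsilon$, $n\le d_2^4$ and $\|M\|\le\Upsilon$. Run ARRR on $n$ samples with $\tau=\theta\sigma\sqrt{d_2/n}$, where $\theta\ge8$. With probability at least $1-2n^{-10}-e^{-d_2/18}$, for every $\ell\ge0$,*
$$\mathbb E_x\|\hat Mx-Mx\|^2\le\sum_{i>\ell}s_i(N)^2+\frac{2\ell\,\theta^2\sigma^2d_2}{n}+O(\Upsilon^2)\Big(\frac\epsilon{\delta^{3/2}}+\delta^{\frac{\rho-1}{\rho+1}}\Big).$$

The remainder in [2, Theorem 1] is $O\big(\sqrt{\epsilon/\delta^3}+\delta^{\frac{\rho-1}{4(\rho+1)}}\big)$. Its authors ask whether the loss in the exponents can be avoided, and the corollary shows that it can.

## 5 Conclusion

The optimality of ARRR comes down to two inequalities for one function. Hard thresholding costs at most $R$ when the noise is below the threshold. Every truncated SVD costs at least $R$ when the noise is a constant factor above it. A constant factor in the sample size separates the two regimes. We have not tried to optimize that factor.

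## A Existing building blocks

**Singular values** [8]. Weyl's inequalities say that adding $W$ moves each singular value by at most $\|W\|$, and that $s_i(A-L)\ge s_{i+j}(A)$ when $\operatorname{rank}L\le j$. Hence $[A]_j$ is a best approximation of rank at most $j$ in Frobenius norm (Eckart–Young). Hence also $\|PA\|_F\le\|[A]_j\|_F$ for every orthogonal projection $P$ of rank at most $j$.

**Gaussian matrices** [9]. Let $G$ be an $a\times b$ standard Gaussian matrix with $a\ge b$, and let $t\ge0$. Each of the events $s_1(G)>\sqrt a+\sqrt b+t$ and $s_b(G)<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$. Markov's inequality applied to $e^{-3\chi_d^2/2}$ gives $\Pr[\chi_d^2\le d/4]\le e^{3d/8}2^{-d}\le e^{-d/4}$.

**Gaussian polynomials** [10]. A polynomial $p$ of degree at most two in Gaussian variables satisfies $\|p\|_{L^q}\le(q-1)\|p\|_{L^2}$ for $q\ge2$.

**Sample covariances.** Let $\hat K$ be the average of $ww^\top$ over $m$ independent copies of $w\sim\mathcal N(0,K)$. For a fixed matrix $F$,
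$$\mathbb E\|F(\hat K-K)\|_F^2\le\frac1m\mathbb E\big[\|Fw\|^2\|w\|^2\big]\le\frac3m\,\mathbb E\|Fw\|^2\ \mathbb E\|w\|^2.\tag{4}$$
The first step is independence. The second uses $\mathbb E[a^2b^2]\le3\,\mathbb Ea^2\,\mathbb Eb^2$ for centered Gaussians $a,b$.

## B Analysis of precision matrix estimation

*Proof of Proposition 4.1.* Let $\mathcal G$ be the event that
$$\|F(C-C^*)\|_F\le\epsilon\|F\Sigma\|_F\quad\text{for both } F=I \text{ and } F=M.$$
The entries of $F(C-C^*)$ are quadratic Gaussian polynomials. By Minkowski's inequality and (4), the left side has $L^q$ norm at most $q\sqrt{3/m}\,\|F\Sigma\|_F$. Markov's inequality with $q=10\log n$ gives $\Pr[\mathcal G^c]\le2n^{-10}$, because $10e\sqrt3<50$.

On $\mathcal G$ we have $|\lambda_i-\lambda_i^*|\le\epsilon\le\delta/3$. So $\lambda_i\ge\delta$ and $\lambda_i^*\ge\delta/2$ for $i\le k$. Since the trace is one, $k\le2/\delta$.

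*Part (i).* We use the classical entrywise argument for Lipschitz matrix functions [11]. Put $g_i=\lambda_i^{-1/2}$ and $g_i^*=(\lambda_i^*)^{-1/2}$ for $i\le k$, and set both to zero for $i>k$. Then for all $i,j$,
$$|g_i-g_j^*|\le(2/\delta)^{3/2}\,|\lambda_i-\lambda_j^*|.$$
If $i,j\le k$, this is the mean value theorem. If exactly one index is at most $k$, the left side is at most $(2/\delta)^{1/2}$, and the gap gives $|\lambda_i-\lambda_j^*|\ge\delta/2$. Otherwise the left side vanishes. With $\Pi=\sum_jg_j^*v_j^*v_j^{*\top}$, it follows that
$$\|\hat\Pi-\Pi\|_F^2=\sum_{i,j}(g_i-g_j^*)^2\langle v_i,v_j^*\rangle^2\le\frac8{\delta^3}\sum_{i,j}(\lambda_i-\lambda_j^*)^2\langle v_i,v_j^*\rangle^2=\frac8{\delta^3}\|C-C^*\|_F^2\le\eta^2.$$
Both claims now follow from $\|\Sigma\|\le1$, $\|\hat\Pi\|\le\delta^{-1/2}$, and the identities
$$\hat\Pi\Sigma-P_k=(\hat\Pi-\Pi)\Sigma,\qquad \bar N-N_+=M(C-C^*)\hat\Pi+N\Sigma(\hat\Pi-\Pi).$$

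*Part (ii).* Every gap of $C$ after $k$ is below $\delta$. Summing these gaps gives $\lambda_i^*\le\lambda_\ell^*+\ell\delta$ for $k<i\le\ell$. Thus, for any $\ell\ge1$,
$$\sum_{i>k}\lambda_i^*\le\ell\lambda_\ell^*+\ell^2\delta+\sum_{i>\ell}\lambda_i^*=O(\ell^{1-\rho}+\ell^2\delta).$$
Take $\ell=\lceil\delta^{-1/(\rho+1)}\rceil$. ∎

## C Proofs for the orthogonal reduced rank problem

### C.1 Proof of Lemma 4.2

*Lower bound.* Negating both off-diagonal blocks preserves the singular values. By convexity, deleting these blocks therefore cannot increase $\Phi$. So, with $z'$ an independent standard Gaussian vector,
$$\Phi(D,t)\ge\mathbb E\Big(\sum_i s_i(D_{11})^2|z_i|^2+\|D_{22}z'\|^2+t\Big)^{1/2}.$$
The integrand is convex in $(|z_i|)_i$. Apply Jensen's inequality and $(\mathbb E|z_i|)^2=2/\pi\ge1/2$.

*Upper bound.* Put $u=\|D\|_F^2-\|D_{22}\|_F^2$. We may assume $u>0$ and, after a rotation, that $D_{22}$ has orthogonal columns. Let $z'$ be the second block of $z$, and put $h=(\|D_{22}z'\|^2+t+u)^{1/2}$. Concavity of the square root gives
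$$\sqrt{\|Dz\|^2+t}\le h+\frac{\|Dz\|^2+t-h^2}{2h}=h+\frac{\sum_ic_i(z_i^2-1)+\sum_{i\ne l}c_{il}z_iz_l}{2h}.$$
Here the $c_{il}$ are constants, and $c_i\ge0$ is the squared norm of the part of column $i$ outside $D_{22}$.

The weight $1/h$ is even in each coordinate, so $\mathbb E[z_iz_l/h]=0$. It is nonincreasing in $z_i^2$, so $\mathbb E[(z_i^2-1)/h]=\operatorname{Cov}(z_i^2,1/h)\le0$. Hence $\Phi(D,t)\le\mathbb Eh$. ∎

### C.2 Proof of Lemma 4.3

Work in the singular bases of $B=A+W$. Then $B=\operatorname{diag}(B_{11},B_{22})$, where the $r\times r$ block $B_{11}$ holds the singular values that are at least $\tau$. By Weyl's inequality, all singular values of $A_{11}$ are at least $2\tau/3$, and $\|A_{22}\|\le4\tau/3$.

We have $D_{22}=-A_{22}$. The other entries of $D$ agree with those of $W$ and lie in $r$ rows and $r$ columns. Their squares thus sum to at most $2r\tau^2/9$.

Fix $L$ of rank $j$ and put $F=A-L$. Every block of $L$ has rank at most $j$, so
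$$\|F_{11}\|_F^2\ge\tfrac49(r-j)\tau^2,\qquad s_i(F_{22})\ge s_i\big(A_{22}-[A_{22}]_j\big).$$
Using in turn Lemma 4.2, inequality (3), these two bounds, and Lemma 4.2 again,
$$\begin{aligned}
\phi(D)&\le\Phi\big(A_{22},\ \tfrac29r\tau^2\big)\\
&\le\Phi\big(A_{22}-[A_{22}]_j,\ \tfrac29r\tau^2+\tfrac{16}9j\tau^2\big)\\
&\le\Phi\big(F_{22},\ \tfrac12\|F_{11}\|_F^2+2j\tau^2\big)\\
&\le\Phi(F,\ 2j\tau^2).
\end{aligned}$$
Each step also holds with $\Phi(\cdot,t)$ replaced by $\|\cdot\|_F^2+t$. This gives the second claim. ∎

### C.3 Proof of Lemma 4.4

The case $j=0$ is (2), so let $j$ lie between $1$ and the number of columns. Let $Q$ project onto the $j$ leading vectors $q_i$. Put
$$B=A+W,\qquad D=[B]_j-A,\qquad T=A-AQ.$$
Weyl's inequality gives $s_i(T)=s_{i+j}(A)\le s_i(D)$. By Eckart–Young,
$$\|W-D\|_F^2=\|B-[B]_j\|_F^2\le\|B-BQ\|_F^2=\|W+T\|_F^2-\|WQ\|_F^2.$$
Expanding and using $\|T\|_F\le\|D\|_F$, we obtain
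$$j\alpha^2\le\|WQ\|_F^2\le2\langle W,D+T\rangle.$$

The matrix $D+T=[B]_j-AQ$ has rank at most $2j$. If $P$ projects onto its column space, then
$$\langle W,D+T\rangle\le\|PW\|_F\big(\|PD\|_F+\|PT\|_F\big)\le\beta\sqrt{2j}\cdot2\|[D]_{2j}\|_F .$$
Therefore $\|[D]_{2j}\|_F^2\ge j\alpha^4/(32\beta^2)\ge12j\tau^2$.

Finally, $D-[D]_{2j}=L-A$, where $L=[B]_j-[D]_{2j}$ has rank at most $3j$. By (3),
$$\phi(D)\ge\Phi(L-A,\ 6j\tau^2)\ge R(A).\qquad∎$$

## D Optimality of ARRR

### D.1 Proof of Theorem 4.5

Put $d=\max\{k,d_2\}$, so that $\tau\le8\sigma\sqrt{d/m}$.

**Step 1. Data seen by ARRR.** As in [3], condition on $X$. The vectors $Xv_i/\sqrt{m\lambda_i}$, $i\le k$, are orthonormal. Hence
$$Y^\top X\hat\Pi/m=\bar N+W,\qquad W=\sigma m^{-1/2}\,G\,[v_1,\dots,v_k]^\top,$$
where $G$ is a $d_2\times k$ standard Gaussian matrix. By App. A, $\|W\|\le\tau/3$ except with probability $e^{-d/18}$, and then Lemma 4.3 applies.

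In all cases, $\hat N-\bar N$ has rank at most $k$ and spectral norm at most $\tau+\|W\|$. Integrating the Gaussian tail shows that the event $\|W\|>\tau/3$ contributes $O(\sigma de^{-d/18}/\sqrt m)=O(\gamma)$. So for every $X$,
$$\mathbb E\big[\phi(\hat N-\bar N)\mid X\big]\le R(\bar N)+O(\gamma).\tag{5}$$

**Step 2. Data seen by the benchmark.** Fix $k\le2/\delta$. By (1), $k\le\sqrt n/(75\log n)$. In particular $k\le n/16$, and the cap $n/\log^2n$ that [1] places on the benchmark's rank is inactive. With $S=Z_+^\top Z_+/n$,
$$\tilde N=N_+S+W',\qquad W'=\sigma n^{-1/2}G'S^{1/2},$$
where $G'$ is a $d_2\times k$ standard Gaussian matrix independent of $S$.

We apply Lemma 4.4 to $N_+S$ and $W'$, transposing both if $k>d_2$. Except with probability $2e^{-n/32}+e^{-d/2}$, the spectrum of $S^{1/2}$ lies in $[\frac12,\frac32]$ and $\|G'\|\le3\sqrt d$. Given such an $S$, there are at most $d$ vectors $q_i$, and they are fixed. The noise matrix maps each to a vector whose length is at least $\sigma/(2\sqrt n)$ times a $\chi_d$ variable. So the noise bounds of the lemma hold with
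$$\alpha=\tfrac14\sigma\sqrt{d/n},\qquad\beta=\tfrac92\sigma\sqrt{d/n},$$
except with probability $p\le2e^{-n/32}+e^{-d/2}+de^{-d/4}$. Since $d\le n$, we have $p=O(e^{-d/32})$. The condition $\alpha^4\ge384\beta^2\tau^2$ holds because $c_0\ge256\cdot384\cdot\frac{81}4\cdot64$.

Both $\phi$ and $R$ are $1$-Lipschitz, so outside the exceptional event
$$\min_j\phi\big([\tilde N]_j-N_+\big)\ge R(N_+)-2\|N_+(S-I)\|_F.$$
Taking expectations and using (4),
$$R(N_+)\le\mathrm{OPT}_k(n)+2\sqrt{3k/n}\,\|N\|_F+p\,R(N_+).\tag{6}$$
Here $\sqrt{k/n}=O(\eta)$, and $pR(N_+)\le p\tau\sqrt{2d}=O(\gamma)$ by (2).

**Step 3. Comparison.** Put $J=\hat\Pi\Sigma$. Then
$$(\hat M-M)\Sigma=(\hat N-\bar N)J-N_-+\Delta,\qquad\Delta=(\bar N-N_+)J+N_+(J-P_k).\tag{7}$$
On $\mathcal G$, Proposition 4.1 gives $\|J\|\le1+\eta$, $\|\Delta\|_F\le5\eta\|N\|_F$ and $R(\bar N)\le R(N_+)+2\eta\|N\|_F$. With (5) and $R(N_+)\le\|N\|_F$, this yields
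$$\mathbb E\big[\phi((\hat M-M)\Sigma)\mid X\big]\le R(N_+)+10\eta\|N\|_F+\phi(N_-)+O(\gamma).$$
Part (i) follows from (6) and $\|N\|_F\le\sqrt2\,\mathbb E\|Mx\|$.

**Step 4. Averaging over $X$.** On $\mathcal G$,
$$\phi(N_-)\le\|M\|\Big(\sum_{i>k}\lambda_i^*\Big)^{1/2}=O\big(\kappa\,\delta^{\frac{\rho-1}{2(\rho+1)}}\big)\,\mathbb E\|Mx\|.$$
Also $\gamma\le\kappa\epsilon\,\mathbb E\|Mx\|$.

It remains to treat $\mathcal G^c$. For any $X$, inequalities (5) and (2) bound the conditional cost by $\delta^{-1/2}\big(2\|\bar N\|_F+O(\gamma)\big)+\|N\|_F$. Moreover, $\mathbb E\|\bar N\|_F^2\le\mathbb E\|MC^{1/2}\|_F^2=\|N\|_F^2$ and $\delta^{-1/2}\le n^{1/4}$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $O(n^{-4})(\|N\|_F+\gamma)$. This proves (ii). ∎

*High-probability form.* In Step 3, use Lemma 4.3 directly in place of (5), and bound the last term of (6) by $p\,\mathbb E\|Mx\|$. Then, with probability at least $1-2n^{-10}-e^{-d_2/18}$, the test error $\mathbb E_x\|\hat Mx-Mx\|$ obeys the bound in (i) with $\gamma$ replaced by $e^{-d_2/32}\,\mathbb E\|Mx\|$.

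### D.2 Proof of Corollary 4.6

On $\mathcal G$ we have $k\le2/\delta\le n^{1/6}\le d_2$, so $\tau\ge4\sigma(\sqrt k+\sqrt{d_2})/\sqrt n$. As in Step 1, Lemma 4.3 applies to $D=\hat N-\bar N$ except with probability $e^{-d_2/18}$. Since $\|N\|_F\le\Upsilon$, the choices $L=0$ and $L=[N]_\ell P_k$ give
$$\|D\|_F\le3\Upsilon,\qquad\|D\|_F^2\le\sum_{i>\ell}s_i(N)^2+2\ell\tau^2+O(\eta\Upsilon^2).$$
By (7), $(\hat M-M)\Sigma$ is within $8\eta\Upsilon$ of $DP_k-N_-$ in Frobenius norm. The matrices $DP_k$ and $N_-$ are orthogonal, so
$$\|(\hat M-M)\Sigma\|_F^2\le\|D\|_F^2+\|N_-\|_F^2+O(\eta\Upsilon^2).$$
Finally, $\|N_-\|_F^2\le\Upsilon^2\sum_{i>k}\lambda_i^*$, and Proposition 4.1(ii) bounds this sum. ∎

### D.3 The tail exponent is sharp

Take $\delta=n^{-0.1}$, $\epsilon=n^{-0.45}$, $d_1=d_2=\lceil3/\delta\rceil$, $M=I$, $\sigma=1$ and $\lambda_i^*\propto i^{-\rho}$. Then $\kappa=\sqrt2$ is admissible.

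On $\mathcal G$ we have $k<d_1$, and either $k=0$ or $\lambda_k^*-\lambda_{k+1}^*\ge\delta/3$. Hence $k=O(\delta^{-1/(\rho+1)})$. Since $\operatorname{rank}\hat M\le k$, Eckart–Young gives
$$\phi\big((\hat M-M)\Sigma\big)\ge\Big(\tfrac12\sum_{i>k}\lambda_i^*\Big)^{1/2}=\Omega\big(\delta^{\frac{\rho-1}{2(\rho+1)}}\big),$$
which is $\Omega(n^{-0.05})$. On the other hand, $\mathrm{OPT}_k(n)\le\mathbb E\|\tilde N-N_+\|_F=O(\sqrt{kd_2/n})=O(n^{-0.4})$, and $\epsilon/\delta^3+\sqrt{k/n}=O(n^{-0.15})$. So $f$ must contain a term of order $\delta^{\frac{\rho-1}{2(\rho+1)}}$. ∎
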